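# Stable Covering in the Absence of Metric 2-Regularity: Exact Dimensions for Equations with Lipschitzian Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract** Metric 2-regularity guarantees that a mapping covers a cone of right-hand sides near a singular solution, with a square-root estimate. We determine how far this criterion can be improved for unconstrained equations $F(u)=0$, where the derivative of $F:\mathbb R^n\to\mathbb R^m$ is Lipschitzian, and is semidifferentiable and of corank $r\ge1$ at the solution $0$. A direction is called stably covered if covering along it survives every continuous perturbation of order $o(\|u\|^2)$. We prove that the directions supplied by metric 2-regularity are dense among the stably covered ones, for all such $F$, if and only if $r\le4$, or $n-m\le6$ and $(n,m)\ne(11,5)$. In all other cases, we construct mappings that have stably covered directions but are metrically regular nowhere. One of them, from $\mathbb R^{11}$ to $\mathbb R^5$, stably covers a whole neighborhood of the origin.

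**Keywords** Singular Solution · Covering · Metric 2-Regularity · Sard Theorem · Homotopy Groups of Spheres

**Mathematics Subject Classification** 47J07 · 49J53 · 55Q40 · 58C25

## 1 Introduction

Consider the *nonlinear equation*

$$F(u)=0, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^m$, and suppose that $0$ is a solution at which $F'(0)$ has corank $r\ge1$. Metric regularity then fails at this solution. Nevertheless, $F(u)=z$ may be solvable for all small $z$ in a cone around some direction $x$, with $\|u\|=O(\sqrt{\|z\|})$. We refer to this property as *covering along $x$*.

The standard route to it is 2-regularity; see [1,3], and [8,13] for restricted smoothness. Izmailov and Jelitte [12] extended this theory to set-valued mappings, using Gfrerer regularity [9] and metric 2-regularity [14]. For (1), their Corollary 2 provides an explicit cone $\mathscr C(F)$ of directions along which $F$ covers. Other sufficient conditions rely on regular truncations [2], on the degree of a quadratic mapping [4], or on higher-order factor operators [16].

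Metric 2-regularity requires metric regularity at points approaching the solution. We ask whether a second-order covering theorem can do without such points. The natural benchmark is the set $\mathscr S(F)$ of directions along which $F+R$ covers for *every* continuous $R(u)=o(\|u\|^2)$. No criterion that uses only the second-order expansion of a continuous mapping can certify a direction outside $\mathscr S(F)$.

We answer the question for mappings whose derivative is Lipschitzian and semidifferentiable at the solution. This is the smoothness arising in reformulations of complementarity problems [13]. Theorems 2 and 3 show that

$$\mathscr C(F)\subset\mathscr S(F)\subset\operatorname{cl}\mathscr C(F) \tag{2}$$

holds for all such $F$ with given $n,m,r$ **if and only if**

$$r\le4,\qquad\text{or}\qquad n-m\le6\ \text{ and }\ (n,m)\ne(11,5). \tag{3}$$

Under (3), therefore, a second-order criterion can add only boundary directions to the cone of [12]. When (3) fails, that cone can be empty although almost every direction is stably covered.

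The underlying problem is whether a mapping without regular points can attain a value stably. For Lipschitzian derivatives, the sharp Sard theorem [7] excludes this when $n-m\le2$. Lipschitzian and $C^1$ examples were given by Wenger and Young [18] and by Goldstein, Hajłasz and Pankka [10], following Kaufman [15]. We determine the exact dimensions for the class $C^{1,1}$. To our knowledge, both this classification and criterion (3) are new.

Section 2 fixes the notation. Section 3 relates stable covering to a model mapping, and Section 4 studies mappings without regular points. The main results are proved in Section 5. Section 6 discusses their assumptions.

## 2 Basic Definitions

We write $\mathbb B$ for the closed unit ball, and $K_{\varepsilon,\beta}(x):=\operatorname{cone}(x+\beta\mathbb B)\cap\varepsilon\mathbb B$. A mapping is $C^{1,1}$ if its derivative is locally Lipschitzian. A point is *regular* if the derivative there is surjective. A mapping is *singular* if it has no regular points.

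Let $1\le r\le m$ and $n\ge\max\{1,m-r\}$. The class $\mathscr F(n,m,r)$ consists of the $C^{1,1}$ mappings $F:\mathbb R^n\to\mathbb R^m$ such that $F(0)=0$, $\operatorname{rank}F'(0)=m-r$, and

$$F''(0;w):=\lim_{t\searrow0}t^{-1}\big(F'(tw)-F'(0)\big)$$

exists for every $w$.

For such mappings, the definitions in [12] read as follows. The mapping $F$ is *metrically 2-regular relative to* $w\neq0$ if, for some $\varepsilon,\beta,c>0$, it is metrically regular with constant $c/\|u\|$ at every nonzero $u\in K_{\varepsilon,\beta}(w)$. The *second-order Studniarski derivative* $\mathscr D^2F(w)$ is the set of limits of sequences $t_j^{-2}F(t_jw^j)$ with $t_j\searrow0$ and $w^j\to w$.

**Definition 1** A mapping $G$ *covers along* $x\in\mathbb R^m$ if there are $\varepsilon,\beta,c>0$ with

$$\operatorname{dist}[0,G^{-1}(z)]\le c\sqrt{\|z\|}\qquad\forall z\in K_{\varepsilon,\beta}(x). \tag{4}$$

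The set $\mathscr S(F)$ consists of all $x$ along which $F+R$ covers for every continuous $R(u)=o(\|u\|^2)$. The constants may depend on $R$. The set $\mathscr C(F)$ is the union of $\mathscr D^2F(w)$ over all $w\ne0$ relative to which $F$ is metrically 2-regular.

Covering along $x=0$ means covering a whole neighborhood of the origin. The next notion is the classical one of an unstable value.

**Definition 2** A point $y$ is *removable* for a continuous $f$ on a compact metric space $X$ if $f|_X$ is a uniform limit of continuous mappings $X\to\mathbb R^m\setminus\{y\}$.

We use three elementary facts.

- **(R1)** Removable points form a closed set. If $y$ is not removable, then for some $\delta>0$, every continuous mapping $\delta$-close to $f$ on $X$ attains all of $y+\delta\mathbb B$.
- **(R2)** It suffices to check removability on a compact neighborhood of $f^{-1}(y)$ in $X$.
- **(R3)** Let $C\subset X$ be closed, with $y\notin f(C)$. If $y$ is removable, then $f|_C$ extends to $X\to\mathbb R^m\setminus\{y\}$. Conversely, if such an extension exists and $\|f-y\|\le\delta$ outside $C$, then some continuous mapping omitting $y$ is $2\delta$-close to $f$.

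Fact (R1) follows by translation, and (R2) from Tietze's theorem. The first part of (R3) follows from Borsuk's homotopy extension theorem. For the second, rescale the extension so that its distance to $y$ is $\max\{\|f-y\|,c\}$, with small $c>0$.

We use obstruction theory, homotopy excision and Hilton's theorem as presented in [19]. The $\ell$-skeleton of a complex $P$ is $P^{(\ell)}$. Suspension and loop space are denoted by $\Sigma$ and $\Omega$. The classes $\iota_j$ are the inclusions of the summands of a wedge of spheres, and $W:=[\iota_1,\iota_2]$ is the Whitehead product. We write $\eta$ for the Hopf class in $\pi_3(S^2)$ and its suspensions.

The following facts are taken from [17, Chapters III, V, XIII, XIV].

- **(T1)** There is $\nu'\in\pi_6(S^3)$ with Hopf invariant $\eta$, that is, $(\iota_1+\iota_2)\nu'=\iota_1\nu'+\iota_2\nu'+W\eta$. The groups $\pi_7(S^3)$ and $\pi_8(S^3)$ have order two, with generators $\nu'\eta$ and $\nu'\eta^2$.
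- **(T2)** There is $\nu\in\pi_8(S^5)$ with $\Sigma^2\nu'=2\nu$ and $\eta^3=4\nu\ne0$. The Toda bracket $\langle2,\eta^2,2\rangle\subset\pi_{11}(S^8)$ equals $\eta^3+2\pi_{11}(S^8)=2\pi_{11}(S^8)$.
- **(T3)** We have $\pi_9(S^3)=\mathbb Z_3$, generated by $\alpha_1\circ\Sigma^3\alpha_1$, where $\alpha_1\in\pi_6(S^3)$ has order three. Also $\pi_{10}(S^3)=\mathbb Z_{15}$, and its elements of order five survive all suspensions.
- **(T4)** We have $\pi_{10}(S^5)\cong\pi_{11}(S^5)\cong\mathbb Z_2$ and $\pi_{10}(S^7)\cong\mathbb Z_{24}$.

## 3 Stable Covering and Metric 2-Regularity

Fix $F\in\mathscr F(n,m,r)$, and put $A:=F'(0)$ and $q(w):=\frac12F''(0;w)w$. Define the *model mapping*

$$\Psi(v,\zeta):=q(v)+A\zeta,\qquad(v,\zeta)\in\ker A\times(\ker A)^\perp\cong\mathbb R^n.$$

**Lemma 1** *The mapping $\Psi$ is $C^{1,1}$, and $\mathscr C(F)$ is the image of its set of regular points. For every continuous $R(u)=o(\|u\|^2)$,*

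$$t^{-2}(F+R)(tv+t^2\zeta)\to\Psi(v,\zeta)\quad\text{locally uniformly as }t\searrow0. \tag{5}$$

*Proof* Put $F_t(w):=t^{-2}(F(tw)-tAw)$. The derivatives $F_t'$ are equi-Lipschitzian on bounded sets and converge pointwise to $F''(0;\cdot)$. Hence $F_t\to q$ locally in $C^1$, and $q'=F''(0;\cdot)$ is Lipschitzian. This yields (5). It also shows that $\mathscr D^2F(w)=q(w)+\operatorname{im}A$ for $w\in\ker A$, and that $\mathscr D^2F(w)=\varnothing$ otherwise.

A point $(w,\zeta)$ is regular for $\Psi$ exactly when

$$\operatorname{im}A+F''(0;w)\ker A=\mathbb R^m.$$

This condition forces $w\neq0$, and it implies metric 2-regularity by [12, Proposition 4 and Lemma 6].

If it fails, there are $\lambda\ne0$ and $\xi$ with $A^\top\lambda=0$ and $F''(0;w)^\top\lambda=A^\top\xi$. Then $F'(tw)^\top(\lambda-t\xi)=o(t)$. The modulus of metric regularity at $tw$ is the reciprocal of $\min_{\|\mu\|=1}\|F'(tw)^\top\mu\|$, so it is not $O(1/t)$. □

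**Proposition 1** *Let $F\in\mathscr F(n,m,r)$ and $x\in\mathbb R^m$.*

*(a) If $x$ is not removable for $\Psi$ on some compact set, then $x\in\mathscr S(F)$. In particular, $\mathscr C(F)\subset\mathscr S(F)$.*

*(b) If $x_j\to x$, where each $x_j\notin\operatorname{im}A$ is removable for $\Psi$ on every compact set, then $x\notin\mathscr S(F)$.*

*Proof* (a) By (R1) and (5), there are $c,\delta>0$ such that $t^2(x+\delta\mathbb B)\subset(F+R)(ct\mathbb B)$ for all small $t$. If $x\neq0$, decrease $\delta$ below $\|x\|$ to obtain (4). If $x=0$, take $t=\sqrt{\|z\|/\delta}$. The last assertion follows from Lemma 1, because the image of a regular point is not removable, by Brouwer's theorem.

(b) Choose $c$ with $\|F(u)-Au\|\le c\|u\|^2$ on $\mathbb B$, and consider the compact sets

$$X_j:=\{(v,\zeta)\mid\|v\|\le j,\ \|A\zeta\|\le(c+1)j^2+\|x_j\|\}.$$

Since $x_j\notin\operatorname{im}A$, there is $a_j\in(0,1)$ such that $\Psi(v,\zeta)\ne x_j$ whenever $\|v\|\le2a_j$. Take a sufficiently small perturbation removing $x_j$ on $X_j$, extend it, and cut it off. This gives $\delta_j>0$ and a continuous, compactly supported $\rho_j$, vanishing for $\|v\|\le a_j$, with

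$$\|\rho_j(v,\zeta)\|\le\|v\|^2/j,\qquad\|\Psi+\rho_j-x_j\|\ge3\delta_j\ \text{ on }X_j.$$

For $t_j\in(0,1)$, define $R_j(t_jv+t_j^2\zeta):=t_j^2\rho_j(v,\zeta)$. Then $\|R_j(u)\|\le\|u\|^2/j$. The support of $R_j$ lies in an annulus $a_jt_j\le\|u\|\le b_jt_j$, where $b_j\ge j$ does not depend on $t_j$. Choose the $t_j$ recursively, so small that:

- $b_jt_j<1/j$, and $b_jt_j<a_it_i$ for $i<j$;
- $\|t_j^{-2}F(t_jv+t_j^2\zeta)-\Psi(v,\zeta)\|\le\delta_j$ on $X_j$;
- $\sup\|R_j\|\le\delta_it_i^2$ for $i<j$.

The annuli are disjoint, so $R:=\sum_jR_j$ is continuous and $R(u)=o(\|u\|^2)$.

Suppose that $u=t_jv+t_j^2\zeta$ satisfies $(F+R)(u)=t_j^2x_j$ and $\|u\|\le jt_j$. Then $(v,\zeta)\in X_j$ and $\|R(u)-R_j(u)\|\le\delta_jt_j^2$. Hence $\|(\Psi+\rho_j)(v,\zeta)-x_j\|\le2\delta_j$, a contradiction. The points $z=t_j^2x_j$ therefore violate (4) for $F+R$, whatever the constants. □

## 4 Mappings without Regular Points

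Throughout this section, $M$ is a smooth manifold without boundary. We first reduce the dimension of the range, and then solve an extension problem in low dimensions.

### 4.1 Reduction of the Range

Let $f:M\to\mathbb R^m$ be $C^{1,1}$, with $\dim M=m+d$. We need the following case of [7, Theorem 1.1], applied in charts. For $1\le j\le m$ and almost every $y$,

$$\mathcal H^{d-j}\big(\{u\in f^{-1}(y)\mid\operatorname{rank}f'(u)\le m-j\}\big)=0. \tag{6}$$

Here $\mathcal H^s$ is the Hausdorff measure, understood as the counting measure for $s\le0$. We write $\Pi_E$ for the orthogonal projector onto a subspace $E$.

**Lemma 2** *If $f$ is singular, the following hold for almost every $y$.*

*(a) If $d\le2$, then $f^{-1}(y)=\varnothing$.*

*(b) If $\max\{1,d-1\}\le k<m$, there is a subspace $E\subset\mathbb R^m$ of codimension $k$ such that all points of $f^{-1}(y)$ are regular for $\Pi_Ef:M\to E$.*

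*Proof* The points of corank one form an open set, whose image is null by the constant rank theorem. By (6), almost every fiber is thus a union of sets $K_j$, $2\le j<d$, where $f'$ has corank exactly $j$ on $K_j$ and $\mathcal H^{d-j}(K_j)=0$. This proves (a).

Let $\Lambda$ be the set of unit vectors $\lambda$ with $f'(u)^\top\lambda=0$ for some $u$ in such a fiber. On $K_j$, the spaces $\ker f'(u)^\top$ locally admit Lipschitzian orthonormal frames. Hence $\Lambda$ is covered by countably many Lipschitzian images of subsets of the sets $K_j\times S^{j-1}$. These products are $\mathcal H^{d-1}$-null, so $\mathcal H^k(\Lambda)=0$.

A random subspace of codimension $k$ meets a ball of radius $\delta$ centered on the unit sphere with probability $O(\delta^k)$. Thus almost every such subspace misses $\Lambda$, which gives (b). □

**Lemma 3** *Let $f$ be singular, $X\subset M$ compact, and $E\subset\mathbb R^m$ a subspace of codimension $k\ge1$. Suppose that all points of $K:=X\cap f^{-1}(y)$ are regular for $\Pi_Ef$. Then there are a smooth manifold $M'$ of dimension $k+d$, orientable if $M$ is, a compact $X'\subset M'$, and a singular $C^{1,1}$ mapping $g:M'\to\mathbb R^k$, such that $y$ is removable for $f$ on $X$ under either of the following conditions:*

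*(a) $0$ is removable for $g$ on $X'$;*

*(b) $k<m$, and $0$ is removable for $g\times\mathrm{id}$ on $X'\times[-1,1]$.*

*Proof* Assume $y=0$ and put $p:=\Pi_Ef$. We first arrange that $p$ is smooth near $K$. Fix a Riemannian metric, and a smooth field of operators $G(u):E\to T_uM$ with $p'(u)G(u)$ close to the identity near $K$. For a smooth $\tilde p$ sufficiently $C^1$-close to $p$, the equation

$$\tilde p\big(\exp_u(G(u)s)\big)=p(u)$$

has a small $C^{1,1}$ solution $s(u)$ on a fixed neighborhood of $K$. This solution tends to zero in $C^1$ as $\tilde p\to p$. Cutting it off gives a $C^{1,1}$ diffeomorphism $\Theta$ with $p=\tilde p\circ\Theta$ near $K$. Replace $f$ by $f\circ\Theta^{-1}$, and $X$ by $\Theta(X)$.

A neighborhood of $K$ now has the form $M'\times V$, where $V\subset E$ is a small ball around $0$, and $f(u,s)=(\gamma(u,s),s)$. The mapping $g:=\gamma(\cdot,0)$ is singular. Let $X'$ be a compact neighborhood of $K$ in $M'$.

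Under (a) or (b), the mapping $(u,s)\mapsto(g(u),s)$ has arbitrarily close nonvanishing approximations $(\tilde g,\tilde s)$ on $X'\times\frac12\operatorname{cl}V$. Then

$$\big(\tilde g+\gamma(u,\tilde s)-\gamma(u,0),\ \tilde s\big)$$

does not vanish and approximates $f$. Apply (R2). □

### 4.2 An Extension Problem

Fix a singular $C^{1,1}$ mapping $g:M\to\mathbb R^k$, a compact $X\subset M$, and $\varepsilon\in(0,1)$. Choose a compact submanifold $P\supset X$ of codimension zero, possibly with boundary. Triangulate it smoothly, so finely that the image of each simplex has diameter less than $\varepsilon$.

Let $L$ be the union of $P^{(k+2)}$ and all simplices whose images miss $\varepsilon\mathbb B$. By Lemma 2(a), applied to each simplex, the compact set $g(P^{(k+2)})$ is null. Hence some closed ball $D\subset\varepsilon\mathbb B$, with center $y_0$, misses $g(L)$. Let

$$e:L\to S:=\partial D\cong S^{k-1}$$

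be the radial projection of $g|_L$. Two implications will be used.

- **(E1)** If, for every $\varepsilon$, the mapping $e$ extends to $P\to S$, then $0$ is removable for $g$ on $X$.
- **(E2)** If, for every $\varepsilon$, the composition of $e$ with the canonical inclusion $S\to\Omega S^k$ extends to $P$, then $0$ is removable for $g\times\mathrm{id}$ on $X\times[-1,1]$.

Since $\|g-y_0\|\le3\varepsilon$ outside $L$, implication (E1) follows from (R3) and a translation by $y_0$. For (E2), use instead

$$C:=(L\times[-1,1])\cup(P\times\{\varepsilon\le|\tau|\le1\}).$$

On $C$, the mapping $(g-y_0,\tau)$ is homotopic in $\mathbb R^{k+1}\setminus\{0\}$ to one that follows the meridian of $S^k$ through $e(u)$ for $|\tau|\le\varepsilon$, and stays at the poles otherwise. The latter extends by adjunction, so (R3) applies again.

We now compare two nearby values of $g$. Two generic fibers are also used in [10, Section 4], for mappings $S^4\to S^3$.

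Let $k\in\{3,4,5\}$. Put $\kappa:=3$ if $k=3$, and $\kappa:=k+3$ otherwise. Obtain $B$ from $S^{k-1}$ by attaching cells of dimension greater than $\kappa$ so that $\pi_\ell(B)=0$ for $\ell\ge\kappa$. Remove from $D$ the interiors of two disjoint closed balls $D_1,D_2\subset\operatorname{int}D$, and glue a copy of $B$ along each $\partial D_j$. The resulting space $Y$ is homotopy equivalent to $B\vee B$. The inclusion $i:S\to Y$ represents $\iota_1+\iota_2$.

**Lemma 4** *If $k\in\{4,5\}$, assume that every point is removable for $g$ on every smoothly embedded $(k+3)$-simplex. Then, for each $k\in\{3,4,5\}$, the mapping $e$ extends to $h:P\to Y$.*

*Proof* Let $D_j'$ be concentric with $D_j$, of half its radius. Subdivide $P$ so finely that the union $P_j$ of the simplices whose images meet $D_j'$ satisfies $g(P_j)\subset D_j$. The remaining simplices form a subcomplex $P_0\supset L$. By Lemma 2(a), choose $y_j\in D_j'$ outside the image of the new $(k+2)$-skeleton.

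Radial projections retract $\mathbb R^k\setminus\{y_1,y_2\}$ onto $D\setminus\operatorname{int}(D_1\cup D_2)$. Composing this retraction with $g$ defines $h$ on $P_0$ and on the new $(k+2)$-skeleton. On the part lying in $P_j$, it takes values in $\partial D_j$.

For $k=4,5$, the assumption and (R3) extend $h$ over the remaining $(k+3)$-simplices of $P_j$, still into $\partial D_j$. All further simplices of $P_j$ can be mapped into the $j$th copy of $B$, since the relevant homotopy groups vanish. □

We need some homotopy groups of $Y$. The homotopy fiber of $B\vee B\to B\times B$ is $\Sigma(\Omega B\wedge\Omega B)$, and it has the same homotopy groups as $Y$ in degrees $\ell\ge\kappa$.

For $k=3$, we have $\Omega B\simeq S^1$, so this fiber is $S^3$, included by $W$. For $k=4,5$, it arises, up to homotopy, from $\Sigma(\Omega S\wedge\Omega S)$ by attaching cells of dimension at least $1+(k+3)+(k-2)=2k+2$. Thus, for $\kappa\le\ell\le2k$, the group $\pi_\ell(Y)$ is identified with the kernel of $\pi_\ell(S\vee S)\to\pi_\ell(S\times S)$. Together with Hilton's theorem, this shows that

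$$W_*:\pi_\ell(S^{2k-3})\to\pi_\ell(Y)\ \text{ is }\begin{cases}\text{bijective}&\text{if }k=3,\ \ell\ge3,\\ \text{injective}&\text{if }k=4,\ \ell=8,\\ \text{bijective}&\text{if }k=5,\ \ell=8,9,\\ \text{injective}&\text{if }k=5,\ \ell=10.\end{cases} \tag{7}$$

Orientability enters through the next lemma.

**Lemma 5** *Let $P$ be orientable, of dimension $p$. Let $\varphi:Z\to Z'$ and $\psi:Z\to Z''$ be mappings of simply connected spaces with $\ker\varphi_*\subset\ker\psi_*$ on $\pi_{p-1}(Z)$. Let $e':L\cup P^{(p-1)}\to Z$. If the restriction of $\varphi e'$ to $L\cup P^{(p-2)}$ extends to $P$, then so does that of $\psi e'$.*

*Proof* The group $H:=H^p(P,L;\mathbb Z)$ is generated by the coherently oriented $p$-simplices outside $L$. Each relation identifies two generators or sets one to zero, so $H$ is free. The obstruction class of $e'$ lies in $H\otimes\pi_{p-1}(Z)$ and is annihilated by $\varphi_*$. By freeness, it lies in $H\otimes\ker\varphi_*$. It is therefore annihilated by $\psi_*$. □

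### 4.3 Removability

**Theorem 1** *Let $f:M\to\mathbb R^m$ be singular and $C^{1,1}$, with $\dim M=m+d$. Every point is removable for $f$ on every compact set in each of the following cases:*

*(a) $m\le3$;*

*(b) $d\le4$;*

*(c) $d=5$ and $M$ is orientable;*

*(d) $d=6$, $m\ge6$ and $M$ is orientable.*

*Proof* By (R1), it suffices to treat almost every point, which we translate to $0$.

**(a)** Use Section 4.2 with $g=f$ and $k=m$. For $k\le2$, there is no obstruction to extending $e$, since $L\supset P^{(k+2)}$.

For $k=3$, we have $i_*\eta=\iota_1\eta+\iota_2\eta\pm W=\pm W$ in $Y$. The Hopf mapping induces isomorphisms $\pi_\ell(S^3)\to\pi_\ell(S^2)$ for $\ell\ge3$. By (7), $i_*$ is bijective in these degrees. It is also injective in degree two. Thus $\pi_\ell(Y,S)=0$ for $\ell\ge3$, and the mapping $h$ of Lemma 4 deforms into $S$ relative to $L$. Apply (E1).

**(b)** For $m>3$, combine (a) with Lemmas 2 and 3 for $k=3$.

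In particular, the assumption of Lemma 4 always holds.

**(c)** By (a) and Lemmas 2 and 3, it suffices to verify (E1) for $k=4$ and an orientable $P$ of dimension nine. Here $L\supset P^{(6)}$.

Put $a:=\nu'\eta\in\pi_7(S)$. By (T1), (T2) and (7),

$$i_*(a\eta)=W\eta^3\ne0.$$

Composition with $\eta$ is a homomorphism $\pi_7(Y)\to\pi_8(Y)$ whose image is a vector space over $\mathbb Z_2$. Choose a linear functional on this image with value $1$ at $i_*(a\eta)$, and let $\Gamma\subset\pi_7(Y)$ be the kernel of the composite. Then $\Gamma$ has index two, $i_*a\notin\Gamma$, and $i_*(a\eta)\notin\Gamma\eta$.

Attach 8-cells to $Y$ along all elements of $\Gamma$, obtaining $Y'$. By homotopy excision, $\pi_9(Y',Y)\cong\pi_9(\bigvee S^8)$, so the kernel of $\pi_8(Y)\to\pi_8(Y')$ is $\Gamma\eta$. Consequently, $\pi_\ell(S)\to\pi_\ell(Y')$ is bijective for $\ell=7$ and injective for $\ell=8$. It is also injective for $\ell=6$, as one sees by projecting $Y$ onto a copy of $B$.

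It follows that $\pi_7(Y',S)=0$. Deform $h$ in $Y'$, relative to $L$, so that $h(P^{(7)})\subset S$. By injectivity in degree seven, $h|_{L\cup P^{(7)}}$ extends to $L\cup P^{(8)}\to S$. Lemma 5 with $Z=Z''=S$ and $Z'=Y'$ now extends $e$ to $P$.

**(d)** By Lemmas 2 and 3, it suffices to verify (E2) for $k=5$ and an orientable $P$ of dimension eleven. This reduction uses $m\ge6$. Now $S\cong S^4$ and $L\supset P^{(7)}$.

The Hopf fibration $\omega:S^7\to S^4$ gives the splitting

$$\pi_\ell(S^4)=\omega_*\pi_\ell(S^7)\oplus G_\ell,\qquad G_\ell:=\Sigma\pi_{\ell-1}(S^3)\cong\pi_{\ell-1}(S^3). \tag{8}$$

Let $8\le\ell\le10$. Composition with a suspension is additive, and $\pi_\ell(B)=0$. Hence $i_*$ annihilates $G_\ell$. Every $\gamma\in\pi_\ell(S^7)$ is a suspension, so $i_*(\omega\gamma)=\pm W\gamma$. By (7),

$$\ker i_*=G_\ell\quad(\ell=8,9,10),\qquad i_*\text{ is surjective}\quad(\ell=8,9). \tag{9}$$

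*Step 1: we may assume $h(P^{(9)})\subset S$.* Since $i_*$ is injective in degree seven, (9) gives $\pi_8(Y,S)=0$. Thus we may assume $h(P^{(8)})\subset S$. Let $\theta$ be the obstruction cocycle to extending $h|_{L\cup P^{(8)}}$ over the 9-simplices into $S$. It takes values in $G_8$. Its class in $H^9(P,L;\pi_8(S))$ depends only on $e$, because $L\supset P^{(7)}$.

We claim that this class vanishes. Since $\pi_8(S)\cong\mathbb Z_2\oplus\mathbb Z_2$, it suffices to evaluate it on $H_9(P,L;\mathbb Z_2)$. By Thom's representability theorem for pairs (see [6]), every element of this group is the image of the fundamental class of a compact smooth 9-manifold under some $\phi:(N,\partial N)\to(P,L)$. Take $\phi$ simplicial.

Attach an open collar to $N$, and approximate $\phi$ uniformly by smooth mappings $\tilde\phi$ into $M$. Part (b), which does not require orientability, applies to $g\tilde\phi$. Hence $y_0$ is removable on $N$ for these mappings, and therefore for their limit $g\phi$. By (R3), $e\phi$ extends from $\phi^{-1}(L)\supset\partial N\cup N^{(7)}$ to $N$. Naturality of the obstruction class gives $\phi^*[\theta]=0$, proving the claim.

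As $G_8$ is a direct summand, $\theta$ is the coboundary of a cochain with values in $G_8$. Modify $h$ on the 8-simplices by this cochain, so that the obstruction cocycle becomes zero. By (9), the modification is realized by a homotopy in $Y$ relative to $L$, which extends to $P$.

Each 9-simplex now determines an element of $\pi_9(Y,S)$ with zero boundary. This element vanishes by surjectivity in (9), which completes Step 1.

*Step 2: an intermediate space.* Let $T_0$ be $S^6$ with a 9-cell attached along $\eta^2$. Let $T$ be $S^3$ with a 9-cell attached along $\nu'\eta^2$. Thus $T$ is the pushout of $T_0$ along $\nu'$. Choose $\tau_0\in\pi_9(T_0)$ of degree two on the top cell, and let $\tau\in\pi_9(T)$ be its image.

Put $Z:=\Sigma T\supset S$. Its top cell is attached along the generator of $G_9\cong\mathbb Z_2$. By the exact sequence of $(Z,S)$, the group $\pi_{10}(Z)$ is generated by the image of $\pi_{10}(S)$ and by $\Sigma\tau$.

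The inclusion $S\to B$ extends to $Z$. Composing the pinch mapping $Z\to Z\vee Z$ with two such extensions gives, after a homotopy, an extension $\varphi:Z\to Y$ of $i$. Since $\Sigma\tau$ is a suspension and $\pi_{10}(B)=0$, we have $\varphi_*\Sigma\tau=0$. By (9), the kernel of $\varphi_*$ on $\pi_{10}(Z)$ is generated by $\Sigma\tau$ and the image of $G_{10}\cong\mathbb Z_3$.

Next, extend the degree-two mapping of $S^8$ to $\mu:\Sigma^2T_0\to S^8$, using $2\eta^2=0$. Because $\Sigma^2\nu'=2\nu$, there is a retraction $\Sigma^2T\to S^5$ whose composition with $\Sigma^2T_0\to\Sigma^2T$ is homotopic to $\nu\mu$. Its adjoint $\psi:Z\to\Omega S^5$ extends the canonical inclusion.

The group $\pi_{10}(\Omega S^5)$ has order two, so $\psi_*$ annihilates the image of $G_{10}$. Moreover, $\psi_*\Sigma\tau$ corresponds to $\nu\circ\mu\circ\Sigma^2\tau_0$. The class $\mu\circ\Sigma^2\tau_0$ belongs, up to sign, to $\langle2,\eta^2,2\rangle$. It is divisible by two by (T2), and so $\psi_*\Sigma\tau=0$. Thus $\ker\varphi_*\subset\ker\psi_*$ on $\pi_{10}(Z)$.

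*Step 3: conclusion.* By Step 1 and (9), $h$ maps the boundary of each 10-simplex to a class in $G_9$, which vanishes in $Z$. Hence $h|_{L\cup P^{(9)}}$ extends to $L\cup P^{(10)}\to Z$. Lemma 5 gives the extension required in (E2). □

## 5 Main Covering Results

We begin with the converse to the covering theorem.

**Theorem 2** *If $F\in\mathscr F(n,m,r)$ and (3) holds, then*

$$\mathscr C(F)\subset\mathscr S(F)\subset\operatorname{cl}\mathscr C(F).$$

*Proof* The first inclusion is Proposition 1(a). Put $U:=\mathbb R^m\setminus\operatorname{cl}\mathscr C(F)$. By Lemma 1, $\Psi$ is singular on the open set $M:=\Psi^{-1}(U)\subset\mathbb R^n$.

We show that each $y\in U\setminus\operatorname{im}A$ is removable for $\Psi$ on every compact set. By (R2), compact subsets of $M$ suffice. If $r\ge5$, then $m\ge5$, and (3) places us in one of the cases (b)–(d) of Theorem 1.

If $r\le4$, put $E:=\operatorname{im}A+\mathbb Ry$, a subspace of codimension $r-1$. At every point of $\Psi^{-1}(y)$, homogeneity gives $\Psi'(v,\zeta)(v,2\zeta)=2y$, so $E\subset\operatorname{im}\Psi'(v,\zeta)$. For $r=1$, the fiber must therefore be empty. For $2\le r\le4$, apply Lemma 3 and Theorem 1(a).

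The set $U\setminus\operatorname{im}A$ is dense in $U$. Proposition 1(b) now gives $U\cap\mathscr S(F)=\varnothing$. □

To prove sharpness, we use the self-similar construction of Wenger and Young [18, Theorem 8], with the smoothing device of [10, Section 5]. We choose the scales so that second derivatives converge, and homotopy classes for which these scales are available. The distributivity of $\alpha_1$ used below goes back to Berstein and Hilton [5].

**Lemma 6** *Let $N=10$ and let $\alpha$ generate $\pi_9(S^3)$, or let $N=11$ and let $\alpha\in\pi_{10}(S^3)$ have order five. Put $I:=[-1,1]^4$. There is a singular $C^2$ mapping $f:\mathbb R^N\to\mathbb R^4$ that maps the unit sphere into $\partial I$ by a mapping of class $\alpha$.*

*Proof* We first check that, in any finite wedge of 3-spheres,

$$\Big(\sum_j\iota_j\Big)\circ\alpha=\sum_j\iota_j\circ\alpha. \tag{10}$$

The difference of the two sides is additive in $\alpha$, and it vanishes in the product of the spheres. By Hilton's theorem, in degree ten it lies in a sum of copies of $\pi_{10}(S^5)$, $\pi_{10}(S^7)$ and $\pi_{10}(S^9)$. These groups have no 5-torsion, which settles $N=11$. In degree six, it lies in a sum of copies of $\pi_6(S^5)=\mathbb Z_2$, so (10) holds for $\alpha_1$. Composing with the suspension $\Sigma^3\alpha_1$ settles $N=10$.

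Divide $I$ into $k^4$ cubes $I_j=c_j+k^{-1}I$, and put $\varrho:=2k^{-1/2}$. Since $N>8$, for large $k$ the open unit ball contains $k^4$ disjoint closed balls $B_j=b_j+\varrho\mathbb B$.

Let $J:=\bigcup_j\partial I_j$, and let $H\supset J$ be the union of the grid hyperplanes. Define $\sigma:\mathbb R^4\to\mathbb R^4$ by applying to each coordinate a smooth nondecreasing function that equals each grid value in a neighborhood of that value. Then $\sigma$ preserves each grid hyperplane and each face of $I$. It maps a neighborhood of $J$ into $H$, and a neighborhood of $\partial I$ into $\partial I$.

Smoothing a representative of $\alpha$ and composing with $\sigma$ gives a representative $a:S^{N-1}\to\partial I$ that is smooth as a mapping into $\mathbb R^4$. Set $a(u):=a(u/\|u\|)$ for $u\ne0$. On $\mathbb R^N\setminus\bigcup_j\operatorname{int}B_j$, prescribe

$$f_0(u)=a(u)\ \text{ near and outside }\partial\mathbb B,\qquad f_0(u)=c_j+k^{-1}a(u-b_j)\ \text{ near }\partial B_j. \tag{11}$$

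These data extend continuously with values in $J$. Indeed, $J$ is homotopy equivalent to a wedge of 3-spheres, in which $[\partial I]=\sum_j[\partial I_j]$. After the boundary spheres are joined by arcs, the only obstruction is the difference of the two sides of (10).

Approximate the extension by a smooth $f_1$ that still satisfies (11). Choose a smooth cutoff $\chi$ that equals one outside the regions where (11) holds, and vanishes on smaller such regions. Then

$$f_2:=(1-\chi)f_1+\chi\,(\sigma\circ f_1)$$

is smooth, satisfies (11), and takes values in $H$.

Consider the $C^2$ mappings $g:\mathbb R^N\to\mathbb R^4$ that equal $a$ outside the open unit ball. They form a complete metric space under the distance $\sup\|g''-\tilde g''\|$. Define

$$(\mathcal Tg)(u):=\begin{cases}c_j+k^{-1}g\big((u-b_j)/\varrho\big)&\text{if }u\in B_j,\\ f_2(u)&\text{otherwise.}\end{cases}$$

By (11), $\mathcal T$ maps this space into itself. It is a contraction with factor $1/(k\varrho^2)=1/4$. Let $f$ be its fixed point.

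The set $O$ of regular points of $f$ is open and bounded. Since $H$ has empty interior, $O\subset\bigcup_j(b_j+\varrho O)$. Hence $\operatorname{vol}O\le k^4\varrho^N\operatorname{vol}O$. As $k^4\varrho^N<1$, the set $O$ is empty. □

**Theorem 3** *Suppose that (3) fails; that is, $r\ge5$, and either $n-m\ge7$ or $(n,m)=(11,5)$. Then there is $F\in\mathscr F(n,m,r)$ that is metrically regular at no point and satisfies*

$$\mathscr C(F)=\varnothing,\qquad\mathscr S(F)\supset\mathbb R^m\setminus\operatorname{im}F'(0).$$

*If $r=m$, then $F$ can be taken positively homogeneous of degree two and $C^2$ outside the origin, with $\mathscr S(F)=\mathbb R^m$.*

*Proof* Put $d:=n-m$. Take $f$ from Lemma 6, with $N=10$ if $d=6$, and $N=11$ otherwise. In both cases

$$\Sigma^{m-4}\alpha\ne0. \tag{12}$$

For $(n,m)=(11,5)$ this follows from (8), and otherwise from (T3).

Write $\mathbb R^{d+r-1}=\mathbb R^N\times\mathbb R^{r-5}\times\mathbb R^{d+4-N}$, and define the singular mapping $g(v_1,v_2,v_3):=(f(v_1),v_2)\in\mathbb R^{r-1}$. Let $\chi$ be smooth, compactly supported, and equal to one on $2\mathbb B$. Define $Q_0:\mathbb R^{d+r}\to\mathbb R^r$ by

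$$Q_0(t,v):=\begin{cases}t^2\chi(v/t)\,\big(1,\ g(v/t)\big)&\text{if }t>0,\\0&\text{if }t\le0.\end{cases}$$

This mapping is positively homogeneous of degree two, is $C^2$ outside the origin, and is supported in a pointed circular cone $C$. For $t>0$, it factors smoothly through $(t^2\chi(v/t),g(v/t))$, whose derivative has rank at most $r-1$. Thus $Q_0$ is singular.

Restrict $Q_0\times\mathrm{id}_{\mathbb R^{m-r}}$ to the points $(\sqrt s,\sqrt s(v_1,v_2,0),z)$, where $s\in[\frac12,\frac32]$ and $v_1,v_2,z$ range over unit balls. After subtracting the first coordinate vector $e_1$, it becomes

$$(s,v_1,v_2,z)\mapsto\big(s-1,\ sf(v_1),\ sv_2,\ z\big).$$

On the boundary of this product of balls, the mapping does not vanish and represents $\pm\Sigma^{m-4}\alpha$. By (12) and (R3), $e_1$ is not removable.

By (R1), homogeneity, and translation in $z$, there is a nonempty open cone $V\subset\mathbb R^r\setminus\{0\}$ with the following property. Each point of $V\times\mathbb R^{m-r}$ is nonremovable for $Q_0\times\mathrm{id}$ on some compact subset of $C\times\mathbb R^{m-r}$.

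Choose finitely many orthogonal matrices $O_j$ with $\bigcup_jO_jV=\mathbb R^r\setminus\{0\}$. Choose invertible matrices $A_j$ such that the cones $A_j^{-1}C$ meet pairwise only at $0$. Set

$$Q(u):=\sum_jO_jQ_0(A_ju),\qquad F(u,z):=(Q(u),z).$$

Near any $u\ne0$, at most one summand is nonzero, and $Q'(0)=0$. Hence $F$ is singular. It is therefore nowhere metrically regular, and $\mathscr C(F)=\varnothing$.

The derivative $Q'$ is positively homogeneous of degree one and $C^1$ outside the origin. It is thus Lipschitzian and semidifferentiable at $0$, so $F\in\mathscr F(n,m,r)$.

The mapping $F$ is its own model. By construction, each $(p,z)$ with $p\neq0$ is nonremovable on some compact set, so it belongs to $\mathscr S(F)$ by Proposition 1(a). If $r=m$, compactness of the unit sphere combines the estimates (4) into one on a whole ball. Hence also $0\in\mathscr S(F)$. □

**Remark 1** Theorem 1 is itself sharp for $M=\mathbb R^n$. The pairs it omits are $(n,m)=(10,4)$, $(11,5)$, and those with $m\ge4$ and $n-m\ge7$. For each of them, the mapping $(v_1,v_2,v_3)\mapsto(f(v_1),v_2)$, with $v_2\in\mathbb R^{m-4}$, is singular and $C^2$. It has a nonremovable value because $\Sigma^{m-4}\alpha\neq0$. □

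## 6 Discussions

Theorem 3 also rules out Gfrerer regularity as an explanation of the covering. When $r=m$, we have $F(tw)=O(t^2)$. Gfrerer regularity relative to $(w,0)$, with $w\neq0$, would then give metric regularity at $tw$ for small $t>0$. Thus the main covering theorem [12, Theorem 3] applies in no direction, although a full neighborhood is stably covered. Nor does it help to allow regularity constants that grow faster than $1/\|u\|$, since no finite constant is available at any point.

The restrictions in (3) reflect the smoothness class. If $F$ is twice differentiable at $0$, then $\Psi$ is polynomial. Sard's theorem then replaces Theorem 1, and (2) holds in all dimensions. In the other direction, the Lipschitz assumption cannot be dropped. Use the $C^1$ version of Lemma 6 with $N=5$, $\alpha=\eta$ and $\varrho=2/k$, which is the construction of [10, Lemma 5.1]. The proof of Theorem 3 then gives a counterexample to (2) from $\mathbb R^6$ to $\mathbb R^5$, whose derivative is continuous and semidifferentiable at $0$.

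The closest published predecessors of Theorem 1 that we know concern a dimension difference of one. A $C^1$ mapping $S^4\to S^3$ without regular points is null-homotopic; see [11, Proposition 13.4] and [10, Theorem 1.2]. In parts (b)–(d), the Lipschitz assumption, through (6), reduces the range to dimension at most five. This leaves only finitely many homotopy obstructions to examine.

The closure in (2) is needed. For the complex square $F(u)=u^2$ on $\mathbb R^2$, we have $\mathscr C(F)=\mathbb R^2\setminus\{0\}$ and $\mathscr S(F)=\mathbb R^2$.

Theorem 2 does not extend as stated to constrained equations. The mapping $F(u)=u_1$ on $\mathbb R_+\times\mathbb R$ stably covers along $x=1$. Its only nonzero directions with a nonempty Studniarski derivative are multiples of $(0,1)$, and metric regularity fails along that axis.

Finally, the perturbations constructed for Theorem 2 preserve the second-order expansion, but need not have Lipschitzian derivatives. We make no converse claim for narrower classes of perturbations. The examples of Theorem 3 remain stable under every such class.

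**Data Availability** This work uses no data.
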